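# The Minimax Regret of Unichain Average Reward Constrained MDPs with General Parameterization Is Linear in the Target Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how regret in average-reward constrained Markov decision processes (CMDPs) with general policy parameterization depends on the hitting time $C_{\rm hit}$ of the recurrent class and the target time $C_{\rm tar}$. Satheesh and Aggarwal (2026) bound regret and constraint violation by $\tilde O(C_{\rm tar}^2(C_{\rm hit}+C_{\rm tar})\sqrt T)$, plus actor and critic approximation errors. We assume Fisher non-degeneracy and compatibility for the policies that are no worse than the initial one, and make no assumption on a critic. In this setting we show that the optimal order is $C_{\rm tar}\sqrt T+C_{\rm hit}$, up to logarithms, once $T\ge C_{\rm tar}^4$. The lower bound holds for every learner, although the policy class has only $O(\log C_{\rm tar})$ parameters, an essentially constant Fisher matrix, and negligible approximation error. An optimistic trust-region algorithm attains it.

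## 1 Introduction

Many continuing control tasks require high long-run reward under a long-run budget on risk or resources. Average-reward CMDPs model such tasks, and parameterized policies are the usual way to handle them when states and actions are numerous.

The theory for general parameterizations began with ergodic models (Bai et al., 2024; Xu et al., 2025). Ganesh and Aggarwal (2025) and Satheesh and Aggarwal (2026) extended it to unichain models, where $C_{\rm hit}$ and $C_{\rm tar}$ take the place of the mixing time. Their bounds are measured against an $\Omega(\sqrt T)$ lower bound, which says nothing about either constant. The constants matter, because $C_{\rm tar}$ is Kemeny's constant and grows at least linearly with the number of recurrent states. The constrained bound is cubic in $C_{\rm tar}$, so it is sublinear only for $T>C_{\rm tar}^6$. How far can this dependence be reduced?

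### 1.1 Challenges and Contributions

A natural guess is $\sqrt{C_{\rm tar}T}$, the rate of a problem with few parameters and one independent observation every $C_{\rm tar}$ steps. We show that this guess is wrong. The first difficulty is that tabular lower bounds hide one good state among many, whereas compatibility forces the policy gradient to lead to that state. The second is that any mechanism concealing the gradient needs memory, and every recurrent state adds to $C_{\rm tar}$.

**A hierarchy of counters.** A random-walk counter reads a policy parameter to resolution $\varrho$ and adds about $\varrho^{-2}$ to $C_{\rm tar}$. We can therefore afford about $C_{\rm tar}\varrho^2$ counters at each dyadic scale. We use them to hide a signal of height proportional to $\varrho$ behind one of $C_{\rm tar}\varrho^2$ readings. The signals form an unbroken slope to the optimum, yet each scale leaks information at a rate proportional to $1/C_{\rm tar}$.

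**Optimism on large balls.** Since $C_{\rm tar}$ limits the number of recurrent states, all policies in a ball of radius independent of $C_{\rm tar}$ can share their data. For a well-conditioned policy class, logarithmically many such balls reach the optimum.

Our results are as follows.

- Every learner incurs regret or violation $\tilde\Omega(C_{\rm tar}\sqrt T)$ (Theorem 2).
- A critic-free algorithm matches this bound. It lowers the exponent of $C_{\rm tar}$ from three to one and makes $C_{\rm hit}$ additive (Theorem 1 and Corollary 3).

**Table 1.** Bounds for general parameterizations, with approximation errors and regularity constants omitted. The first three rows also omit mixing constants. Appendix A discusses earlier work further.

| Result | Unichain? | Constraints? | Critic error? | Bound |
|---|---|---|---|---|
| Bai et al. (2024) | No | Yes | No | $\tilde O(T^{4/5})$ |
| Xu et al. (2025) | No | Yes | Yes | $\tilde O(\sqrt T)$ |
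| Ganesh and Aggarwal (2025) | Yes | No | Yes | $\tilde O(\sqrt T)$ |
| Satheesh and Aggarwal (2026) | Yes | Yes | Yes | $\tilde O(C_{\rm tar}^2(C_{\rm hit}+C_{\rm tar})\sqrt T)$ |
| **Upper bound here** | Yes | Yes | No | $\tilde O(C_{\rm tar}\sqrt T+C_{\rm hit}+C_{\rm tar}^3)$ |
| **Lower bound here** | Yes | Yes | – | $\tilde\Omega(C_{\rm tar}\sqrt T+C_{\rm hit})$ |

## 2 Formulation

A CMDP has finite state and action sets $\mathcal S,\mathcal A$, a known reward $r\in[0,1]$, a known constraint function $c\in[-1,1]$, and an unknown kernel $P$. For a stationary policy $\pi$ and $g\in\{r,c\}$, let $J_g^\pi$ be the long-run average of $g$.

**Assumption 1 (Unichain).** Every stationary policy induces a chain with one recurrent class.

Let $\pi^*$ maximize $J_r^\pi$ subject to $J_c^\pi\ge0$. Write $J^*$ for its reward and $\nu^*$ for its stationary state-action distribution. A learner follows one trajectory and incurs
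$$\mathrm{Reg}_T=\sum_{t<T}\big(J^*-r(s_t,a_t)\big),\qquad \mathrm{Vio}_T=-\sum_{t<T}c(s_t,a_t).$$

The learner is given an initial parameter $\theta_0$ and a class of positive, continuously differentiable policies $\pi_\theta$, $\theta\in\mathbb R^d$. We write $J_g(\theta)$, $V_g^\theta$, $A_g^\theta$ and $d^\theta$ for the gain, value function, advantage and stationary distribution of $\pi_\theta$. The Fisher matrix is
$$F(\theta)=\mathbb E_{s\sim d^\theta,\,a\sim\pi_\theta}\big[\nabla\log\pi_\theta(a|s)\,\nabla\log\pi_\theta(a|s)^\top\big].$$

**Assumption 2 (Slater).** Some $\bar\theta\in\mathbb R^d$ has $J_c(\bar\theta)\ge\delta$, where $\delta\in(0,1)$.

All $\pi_\theta$ have the same recurrent class $\mathcal S_R$, and no action leaves it. With $T_X=\inf\{t\ge0:s_t\in X\}$, we take $C_{\rm hit},C_{\rm tar}\ge1$ to be known numbers such that, for all $\theta$,
$$\max_{s\in\mathcal S}\mathbb E^\theta_s[T_{\mathcal S_R}]\le C_{\rm hit},\qquad C^\theta_{\rm tar}:=\sum_{x}d^\theta(x)\,\mathbb E_s^\theta[T_x]\le C_{\rm tar}\quad(s\in\mathcal S_R).$$
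The second sum does not depend on $s$.

## 3 Algorithm

### 3.1 Trust-Region Framework

Let $\mathcal L(\theta,\lambda)=J_r(\theta)+\lambda J_c(\theta)$. We minimize the saddle-point gap
$$\Delta(\theta)=\max_{0\le\lambda\le2/\delta}\big(J^*-\mathcal L(\theta,\lambda)\big)=J^*-J_r(\theta)+\tfrac2\delta[-J_c(\theta)]_+ .$$
With $G_1$ and $\mu$ from Section 4, put
$$\kappa=G_1^2/\mu\ge d,\qquad \gamma=1/(1+\kappa),\qquad \xi=\kappa C_{\rm tar}/\sqrt T .$$
We assume $T\ge2$ and $\xi\le1$, since the guarantee is otherwise trivial.

The algorithm keeps a growing list of centers $\theta_0,\dots,\theta_k$. Let $B_i$ be the ball of radius $1/G_1$ about $\theta_i$. Let $\mathcal N_i\subset B_i$ be a $1/(G_1T^2)$-net with at most $(3T^2)^d$ points. For $\theta\in B_i$, the ratio $\pi_\theta/\pi_{\theta_i}$ lies in $[1/e,e]$.

### 3.2 Estimation Procedures

While a pair $(i,\theta)$ with $\theta\in\mathcal N_i$ is played, each transition $(s,a,s')$ enters buffer $(i,s)$ with probability $\pi_{\theta_i}(a|s)/(3\pi_\theta(a|s))$. Let $N_i(s)$ be the buffer size rounded down to a power of two, or zero for an empty buffer.

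The empirical model $\hat p(a,s'|s)$ of $(i,\theta)$ weights the first $N_i(s)$ entries in proportion to $\pi_\theta(a|s)/\pi_{\theta_i}(a|s)$. An empty buffer gives a self-loop with an arbitrary action. Write $\hat{\mathbb E}_s$ for expectation in this model started at $s$.

Let $n_1=\lceil8C_{\rm tar}\rceil$, $n_2=\lceil\log_2T\rceil$ and $n=n_1n_2$. Let $I$ be a sum of $n_2$ independent uniform variables on $\{0,\dots,n_1-1\}$. With $\iota$ a large absolute multiple of $d\ln T$, set
$$u(s)=\min\Big\{1,\frac{\iota}{N_i(s)}\Big\},\qquad Z=\min\Big\{1,\frac1\xi\sum_{j<n}u(s_j)\Big\}.$$
Choose $\hat s$ to minimize $\hat{\mathbb E}_sZ$, and define
$$\hat J_g=\hat{\mathbb E}_{\hat s}\,g(s_I,a_I),\qquad W=7\xi+5\,\hat{\mathbb E}_{\hat s}Z .$$

**Lemma 1 (Validity of the widths).** On an event $\mathcal G$ of probability at least $1-2/T$, the burn-in of Algorithm 1 reaches $\mathcal S_R$ and every estimate satisfies $|\hat J_g-J_g(\theta)|\le W$.

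**Lemma 2 (Sum of the widths).** If $W_t$ is the width of the pair played at time $t$, then
$$\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_tW_t\Big]=\tilde O\big(\kappa C_{\rm tar}\sqrt T+\kappa^2C_{\rm tar}^3\big).$$

**Technical Novelty.** The empirical chain can be multichain, and its stationary distributions can concentrate on states that the true chain almost never visits. We avoid them by evaluating at the random time $I$, which also removes periodicity. The free choice of $\hat s$ lets us charge the width to whichever state the learner occupies.

### 3.3 Parameter Updates

The algorithm selects the pair $(i,\theta)$ that maximizes
$$\hat J_r-\tfrac2\delta[-\hat J_c]_++\tfrac3\delta W. \tag{1}$$
If its width is at most $w_k=(1-\gamma/2)^k$, then $\theta$ becomes the next center. Otherwise the pair is played until some $N_i(s)$ changes. Algorithm 1 in Appendix B lists the steps.

## 4 Assumptions

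Let $\Theta_0=\{\theta:\Delta(\theta)\le\Delta(\theta_0)\}$ be the initial sublevel set.

**Assumption 3 (Score).** For all $(s,a)$, the score $\nabla\log\pi_\theta(a|s)$ has norm at most $G_1$ and is $G_2$-Lipschitz on $\mathbb R^d$.

**Assumption 4 (Fisher non-degeneracy).** $F(\theta)\succeq\mu I_d$ for all $\theta\in\Theta_0$.

**Definition 1 (Policy approximation error).** With $\omega_{\theta,\lambda}=F(\theta)^{-1}\nabla\mathcal L(\theta,\lambda)$,
$$\epsilon_{\rm bias}=\sup_{\theta\in\Theta_0,\ 0\le\lambda\le2/\delta}\ \tfrac12\,\mathbb E_{\nu^*}\Big[\big(A_r^\theta+\lambda A_c^\theta-\omega_{\theta,\lambda}^\top\nabla\log\pi_\theta\big)^2\Big].$$

**Comments on the domain.** These are the policy conditions of Satheesh and Aggarwal (2026), with Assumption 4 and Definition 1 imposed on $\Theta_0$. Some restriction is needed. Naskar et al. (2026, Corollary 3.6) show that imposing both on all of $\mathbb R^d$ places every policy within the approximation floor, leaving nothing to learn. The initial sublevel set is the customary restriction in optimization. Our upper bound also holds if the conditions are imposed on any larger set.

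## 5 Theoretical Analysis

### 5.1 Regret and Constraint Violation Bounds

**Theorem 1 (Upper bound).** Under Assumptions 1–4, let $R=\kappa^2C_{\rm tar}\sqrt T+\kappa^3C_{\rm tar}^3$. Algorithm 1 satisfies
$$\mathbb E[\mathrm{Reg}_T]\le T\sqrt{2\epsilon_{\rm bias}}+\tilde O(R/\delta+C_{\rm hit}),\qquad \mathbb E[\mathrm{Vio}_T]\le\delta T\sqrt{2\epsilon_{\rm bias}}+\tilde O(R+C_{\rm hit}).$$
Here $\tilde O$ hides only absolute constants and powers of $\ln T$.

The proof, in Appendix D, shows that a ball centered in $\Theta_0$ contains a policy whose excess gap is smaller by a factor $1-\gamma$. It follows that every played policy has excess gap $O(\kappa W_t/\delta)$, and Lemma 2 sums these terms.

### 5.2 Lower Bounds

**Theorem 2 (Lower bound).** Let $T$ exceed an absolute constant, $\delta\le1/8$, and $\ln^6T\le C_{\rm tar}\le\delta\sqrt T$. There is a finite family of CMDPs, differing only in their kernels, with a common policy class and $\theta_0$. They satisfy Assumptions 1–4 with the given $\delta$ and $C_{\rm tar}$, and with
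$$C_{\rm hit}=1,\qquad d=O(\log C_{\rm tar}),\qquad \mu=1,\qquad G_1^2,\,G_2=O(d),\qquad \epsilon_{\rm bias}\le T^{-2}.$$
For every learner, including one that acts outside the policy class, some member has
$$8\delta\,\mathbb E[\mathrm{Reg}_T]+\mathbb E[\mathrm{Vio}_T]\ \ge\ \frac{C_{\rm tar}\sqrt T}{\ln^9T}.$$
A second such family, with $c\equiv1$, forces $\mathbb E[\mathrm{Reg}_T]\ge C_{\rm tar}\sqrt T/\ln^9T$.

**Proof Sketch of Theorem 2.** The full proof is in Appendix E. Each instance has a secret sign vector $v$, one of $M\approx C_{\rm tar}$ possibilities. Time is divided into cycles of length about $C_{\rm tar}$. In each cycle, counters read the learner's actions and select one coin, whose bias is of order at most $\eta$.

On $\Theta_0$, the gap decays exponentially along a fixed direction determined by $v$. With a constant Fisher matrix, this is the compatibility condition. A coin at scale $\varrho$ differs from a reference coin by about $\eta\varrho$, and only for a fraction $1/(M\varrho^2)$ of the secrets. Each cycle thus reveals about $\eta^2/M$ units of information. The secret stays hidden when $\eta\approx\sqrt{MC_{\rm tar}/T}$, and the loss is then of order $\eta T$.

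**Corollary 3 (Minimax rate).** In the range of Theorem 2, suppose also that $T\ge C_{\rm tar}^4$ and $C_{\rm hit}\le T$. Over instances satisfying Assumptions 1–4 with $\kappa\le\ln^2T$ and $\epsilon_{\rm bias}\le T^{-2}$,
$$\inf_{\rm learner}\ \sup_{\rm instance}\ \max\big\{\delta\,\mathbb E[\mathrm{Reg}_T],\ \mathbb E[\mathrm{Vio}_T]\big\}=\tilde\Theta\big(C_{\rm tar}\sqrt T+C_{\rm hit}\big).$$

## 6 Conclusion

The two unichain constants play different roles. The hitting time is paid once, while the target time multiplies $\sqrt T$ with exponent exactly one. Fisher non-degeneracy and compatibility on the initial sublevel set remove the dependence on the number of actions, but a search among about $C_{\rm tar}$ states remains unavoidable.

## Appendix A. Related Works

### A.1 Average-Reward Constrained MDPs

Bai et al. (2024) and Xu et al. (2025) treat general parameterizations under ergodicity, and Naskar and Aggarwal (2026) add neural critics. The closest work is Satheesh and Aggarwal (2026), whose model we adopt. Naskar et al. (2026) relax the Fisher and compatibility conditions in unconstrained problems and obtain $\tilde O(\epsilon^{-2})$ sample complexity for fixed problem constants. Cesani et al. (2026) study minimax optimality of policy gradient for discounted objectives. We know of no earlier lower bound in terms of $C_{\rm tar}$ for Fisher non-degenerate, compatible classes.

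### A.2 Unichain and Non-Ergodic MDPs

The use of $C_{\rm hit}$ and $C_{\rm tar}$ in regret bounds is due to Ganesh and Aggarwal (2025). Lee et al. (2026) use target times for weakly communicating models. The tabular bounds of Jaksch et al. (2010), Zamir et al. (2026) and Yu et al. (2026) depend on the numbers of states and actions.

Several of our tools are borrowed. The sticky reward states and the comparison with a reference instance follow Jaksch et al. (2010). Random walks as finite-memory tests go back to Hellman and Cover (1970). Our upper bound uses importance-weighted optimism (Papini et al., 2019), total-variance arguments (Azar et al., 2017), and the penalization device of Ekeland (1974). Inequality (4) is a variant of the Hellinger change-of-measure bounds in Foster et al. (2021).

## Appendix B. Algorithm

**Algorithm 1 (Optimistic trust regions).**

1. Play $\pi_{\theta_0}$ for $\lceil2C_{\rm hit}\rceil n_2$ steps without storing data. Set $k=0$.
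2. Choose $i\le k$ and $\theta\in\mathcal N_i$ to maximize (1).
3. If $W\le w_k$, set $\theta_{k+1}=\theta$ and increase $k$. Otherwise play $(i,\theta)$ and store data until some $N_i(s)$ changes. We call this stretch an *episode*.
4. Return to step 2, stopping at time $T$.

Since $W\ge1/T$, there are at most $K=2+2\gamma^{-1}\ln T$ centers. Put $S=|\mathcal S_R|$, so that $S\le3C_{\rm tar}$ by Lemma 8. After a successful burn-in there are at most
$$K_{\rm ep}=1+KS(1+\log_2T)=\tilde O(\kappa C_{\rm tar})$$
episodes.

## Appendix C. Estimator Analysis

### C.1 Proof of Lemma 1

Markov's inequality, applied $n_2$ times, shows that the burn-in fails with probability at most $1/T$. Assume it succeeds.

**Concentration.** Each transition is stored with conditional probability $1/3$. Given storage, it has law $\pi_{\theta_i}(a|s)P(s'|s,a)$. Thus, conditionally on the history at the creation of center $i$, each of its buffers is a prefix of an i.i.d. sequence.

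Fix $\theta\in\mathcal N_i$ and $s\in\mathcal S_R$. Let $p$ be the true law of $(a,s')$, and let $|h(a,s')|\le1$. The variable $(\pi_\theta/\pi_{\theta_i})(h-ph)$ has mean zero, variance at most $e\operatorname{Var}_ph$, and magnitude at most $2e$. The average importance weight is at least $1/e$. Bernstein's inequality gives
$$|(\hat p-p)h|\le\sqrt{u(s)\operatorname{Var}_ph}+2u(s) \tag{2}$$
except with probability $2e^{-\Omega(\iota)}$. The bound is trivial when $u(s)=1$.

Let $P_\theta$ be the state kernel and $g_\theta(s)=\sum_a\pi_\theta(a|s)g(s,a)$. We require (2) for the following functions:

- $g(s,a)$ and $(P_\theta^jg_\theta)(s')$, for $j<n$ and $g\in\{r,c\}$;
- the squares of these functions;
- $\mathbb 1\{s'=x\}$, for $x\in\mathcal S_R$.

Over all centers, net points, states and sample sizes, these are $T^{O(d)}$ requirements. They hold together with probability at least $1-1/T$. This and the successful burn-in define $\mathcal G$.

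**Error at a fixed time.** If $\hat s\notin\mathcal S_R$, then $u(\hat s)=1$ and $W\ge5$, so there is nothing to prove. Otherwise fix $l<n$. Put $h_j=(P_\theta^{\,l-j-1}g_\theta)(s')$ for $j<l$, and $h_l=g(s,a)$. Define
$$X_0=P_\theta^lg_\theta(\hat s),\qquad X_{j+1}=h_j(s_j,a_j,s_{j+1}).$$
Then $X_j=ph_j$ at $s_j$. Let $\sigma_j^2=\operatorname{Var}_ph_j$ at $s_j$.

Let $\tau$ be the first $j$ with $u(s_0)+\dots+u(s_j)>\xi$, capped at $l+1$. Then $\sum_{j<\tau}u(s_j)\le\xi Z$. Put $\Sigma=\hat{\mathbb E}\sum_{j<\tau}\sigma_j^2$.

Telescope $X_j^2$ and apply (2) to $h_j^2$, whose variance is at most $4\sigma_j^2$. This gives
$$\Sigma\le1+\hat{\mathbb E}\sum_{j<\tau}\big(2\sigma_j\sqrt{u(s_j)}+2u(s_j)\big)\le1+\Sigma/2+4\xi,$$
so $\Sigma\le10$. Telescoping $X_j$ now gives
$$|\hat{\mathbb E}X_\tau-X_0|\le\tfrac\xi2\Sigma+\big(\tfrac1{2\xi}+2\big)\xi\,\hat{\mathbb E}Z\le5\xi+\tfrac52\hat{\mathbb E}Z .$$
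Also $|\hat{\mathbb E}X_{l+1}-\hat{\mathbb E}X_\tau|\le2\hat{\mathbb E}Z$, because $Z=1$ whenever $\tau\le l$.

**Averaging over $I$.** Let $\bar P=n_1^{-1}\sum_{j<n_1}P_\theta^j$. If $h$ has stationary mean zero and $V$ solves its Poisson equation, then $\bar Ph=(V-P_\theta^{n_1}V)/n_1$. Lemma 8 gives $\|\bar Ph\|_\infty\le\|h\|_\infty/2$ on $\mathcal S_R$. Hence
$$|\bar P^{n_2}g_\theta(\hat s)-J_g(\theta)|\le2/T\le2\xi.$$
Adding the three errors proves the lemma. ∎

### C.2 Proof of Lemma 2

Fix a time $t$. Suppose the burn-in succeeded and (2) holds for the model then in use. This event is determined by time $t$ and contains $\mathcal G$.

Applying (2) to indicators and using Cauchy–Schwarz gives, for every $h:\mathcal S_R\to[0,1]$,
$$|(\hat p-p)h|\le\sqrt{Su(s)\operatorname{Var}_ph}+2Su(s). \tag{3}$$
The function $\psi(x)=x+x^2$ is 3-Lipschitz on $[0,1]$. Therefore
$$p\,\psi(h)=\psi(ph)+\operatorname{Var}_ph\ \ge\ \psi(\hat ph)-9Su(s). \tag{4}$$

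Let $Y_j$ be the model's conditional expectation of $Z$, given that its path begins with the observed states $s_t,\dots,s_{t+j}$. Apply (4) to these variables along the real trajectory, stopping at $j=n-1$ or at the end of the episode. Write $u_t$ for the value of $u(s_t)$ in force at time $t$, with $u_t=0$ for $t\ge T$. Since $x\le\psi(x)\le2x$,
$$\hat{\mathbb E}_{s_t}Z\le\mathbb E_t\Big[2\cdot\mathbb 1\{\text{the episode ends within }n\text{ steps}\}+\Big(\frac2\xi+9S\Big)\sum_{j<n}u_{t+j}\Big].$$

Each transition is stored with probability $1/3$, and a buffer receives at most $2^j$ entries while its rounded size is $2^j$. Thus
$$\mathbb E\sum_tu_t\le3KS\iota(2+\log_2T).$$
Finally, $W_t\le7\xi+5\hat{\mathbb E}_{s_t}Z$ by the choice of $\hat s$. Summing over $t$ yields
$$\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_tW_t\Big]\le7\xi T+10nK_{\rm ep}+15n\Big(\frac2\xi+9S\Big)KS\iota(2+\log_2T).$$
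Substituting $\xi$ and using $d\le\kappa$ completes the proof. ∎

## Appendix D. Unichain CMDP Regret Analysis

Put $\varepsilon=\sqrt{2\epsilon_{\rm bias}}$ and $\bar\Delta=\Delta-\varepsilon$.

**Lemma 3 (Progress within a ball).** If $\theta\in\Theta_0$ and $B$ is the ball of radius $1/G_1$ about $\theta$, then $\min_B\bar\Delta\le(1-\gamma)[\bar\Delta(\theta)]_+$.

*Proof.* For $\theta'\in\Theta_0$, let
$$U(\theta')=F(\theta')^{-1}\mathbb E_{\nu^*}\nabla\log\pi_{\theta'},$$
which has norm at most $G_1/\mu$. The performance difference identity and Cauchy–Schwarz give
$$J^*-\mathcal L(\theta',\lambda)\le\mathbb E_{\nu^*}\big[A_r^{\theta'}+\lambda A_c^{\theta'}\big]\le\langle\nabla\mathcal L(\theta',\lambda),U(\theta')\rangle+\varepsilon .$$
Taking $\lambda\in\{0,2/\delta\}$, we obtain, as $h\downarrow0$,
$$\bar\Delta(\theta'+hU(\theta'))\le(1-h)\bar\Delta(\theta')+o(h). \tag{5}$$

Let $a=\min_B\bar\Delta$, and suppose $a>0$. For $0<\beta<a\mu/G_1$, let $\theta'$ minimize $\bar\Delta(\cdot)+\beta\|\cdot-\theta\|$ on $B$. Then $\Delta(\theta')\le\Delta(\theta)$, so $\theta'\in\Theta_0$. By (5), $\theta'$ cannot be interior to $B$. Hence $a+\beta/G_1\le\bar\Delta(\theta)$. Letting $\beta\uparrow a\mu/G_1$ gives $a(1+1/\kappa)\le\bar\Delta(\theta)$. ∎

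**Proof of Theorem 1.** Work on $\mathcal G$, and let $e_k=[\min_{B_0\cup\dots\cup B_k}\bar\Delta]_+$.

By Lemma 8 and the policy gradient theorem, $\|\nabla J_g\|\le6C_{\rm tar}G_1$. Passing to the nets therefore costs at most $18C_{\rm tar}/(\delta T^2)\le2W/\delta$. By Lemma 1, the maximizer of (1) satisfies
$$\bar\Delta(\theta)\le e_k+8W/\delta. \tag{6}$$

When a center is added, $e_{k+1}\le(1-\gamma)[\bar\Delta(\theta_{k+1})]_+$. If $\theta_{k+1}\in\Theta_0$, this is Lemma 3. Otherwise $\Delta(\theta_{k+1})>\Delta(\theta_0)$, and it follows from Lemma 3 applied at $\theta_0$. Thus
$$e_{k+1}\le(1-\gamma)(e_k+8w_k/\delta).$$
Since $e_0\le3/\delta$, induction gives $e_k\le16w_k/(\gamma\delta)$. A pair is played only if $W>w_k$, so every played parameter satisfies
$$\Delta(\theta)\le\varepsilon+20W/(\gamma\delta). \tag{7}$$

Clearly $J^*-J_r(\theta)\le\Delta(\theta)$. For the constraint, let $x=[-J_c(\theta)]_+$. The stationary state-action distributions of a unichain MDP form a convex set (Altman, 1999). Mixing those of $\theta$ and $\bar\theta$ in the ratio $\delta:x$ gives a feasible one, so $J_r(\theta)\le J^*+x/\delta$. This implies $x\le\delta\Delta(\theta)$.

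By the Poisson equation and optional stopping, replacing realized rewards or costs by gains changes the expectation by at most $4C_{\rm tar}$ per episode. Sum (7) using Lemma 2. Then add $4C_{\rm tar}K_{\rm ep}$, the burn-in length, and $O(1)$ for the complement of $\mathcal G$. This gives both bounds. ∎

## Appendix E. Lower Bound Analysis

### E.1 Parameters

Let $L=\lceil c_1\ln T\rceil$ and $\zeta=e^{-L}$. Let $q$ be the largest integer with $c_2L^54^q\le C_{\rm tar}$. Here $c_1,c_2$ are large absolute constants. Set
$$m=2q,\qquad M=2^m,\qquad H=100mL^2M,\qquad b=100e^{10}m,\qquad \varrho_i=2^{i-q}\quad(0\le i\le q),$$
$$\vartheta=\frac1{(L+1)(q+2)},\qquad \epsilon_0=\frac{\vartheta}{16b}\sqrt{\frac{MH}T},\qquad \eta=\epsilon_0\vartheta .$$
For large $T$ we have
$$q\ge2,\qquad m\le L,\qquad 2(L+1)H\le C_{\rm tar},\qquad \epsilon_0b\le\tfrac14,\qquad 1/T\le\eta\le\delta.$$

A quantity is *negligible* if its magnitude is at most $T^{O(1)}e^{-L/2}$, with an exponent independent of $c_1$. We choose $c_1$ so that every such bound below is at most $T^{-3}$. We write $g\simeq h$ at $\theta$ if both the values and the gradients differ negligibly there.

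Let $\sigma(x)=1/(1+e^{-x})$ and $c_0=e^{-6}/2$. Fix smooth functions $p_0,p_1,p_2:\mathbb R\to(0,1)$ as follows.

- $p_0$ is nonincreasing, equals $e^{-x}/2$ for $x\ge-1/2$, and is constant for $x\le-1$.
- $p_1$ equals $p_0-c_0$ for $x\le5$ and is constant for $x\ge6$.
- $p_2$ is nondecreasing, equals $1/2+x$ for $|x|\le1/4$, and is constant on each side of $[-1,1]$.

The parameter is $\theta=(x_0,y,x_1,\dots,x_m)$, and $\theta_0=(-\eta/(16\delta),0,\dots,0)$. Instances are indexed by $v\in\{\pm1\}^m$. We write $z_j=v_jx_j$.

### E.2 The Instances

**Draws and tests.** Each action contains a *steering bit*. Let $\ell$ be an affine function of $\theta$.

A *draw* with probability $p_0(\ell)$ or $p_1(\ell)$ is a single node at which $\pi_\theta$ sets the steering bit to one with that probability.

A *test of $\ell$ at scale $\varrho$* is a counter that starts at zero and stops at $\pm L/\varrho$. It moves up or down according to the steering bit, and $\pi_\theta$ chooses up with probability $\sigma(\ell)$. By the gambler's ruin formula, the test ends positive with probability $\sigma(L\ell/\varrho)$.

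**The decision tree.** Nodes record the results of earlier draws, tests and chance moves. At the root, the environment picks one of $q+2$ branches uniformly. Branch $i\in\{0,\dots,q\}$ performs all its tests at scale $\varrho_i$.

1. If $i\ge1$, test $y-4\varrho_i$. A negative result leads to a leaf of loss zero.
2. The environment picks $(j,\beta)\in\{1,\dots,m\}\times\{\pm1\}$ uniformly. Draw with probability $p_0(\beta x_j)$. If the result is one, test $y-\beta x_j-\varrho_i$. Put $o=1$ if both succeed, and $o=0$ otherwise.
3. Test $x_1,\dots,x_{2i}$, obtaining a sign string $\alpha$.
4. The leaf has loss $b\varrho_i$ if $\alpha\ne(v_1,\dots,v_{2i})$, or if $o=1$ and $\beta=v_j$. Otherwise its loss is zero.

The remaining *base branch* tests $y-4$ at scale one.

- After a negative result, draw $o$ with probability $p_1(y)$. The loss is $o+c_0$.
- After a positive result, draw $o$ with probability $p_0(y)$. Then test $x_1,\dots,x_m$ at scale one, obtaining $\alpha$. The loss is $o+c_0\mathbb 1\{\alpha\ne v\}$.

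A leaf moves to the absorbing node *good* with probability $\frac12-\epsilon_0\cdot\text{loss}\in[\frac14,\frac12]$. Otherwise it moves to the absorbing node *bad*.

**States and transitions.** A clock ticks independently with probability $1/H$ at each step outside the hubs defined below. An ordinary state is a node together with a tick count in $\{0,\dots,L-1\}$. The initial state is $s_{\rm in}=(\text{root},0)$, and we keep only the ordinary states reachable from it.

At the $L$-th tick, the process enters the state *win* if the updated node is good, and the state *lose* otherwise. At the next tick the cycle ends. The process then moves to a *hub* $s_v^*$ with probability $\zeta$, and to $s_{\rm in}$ otherwise.

At $s^*_v$, the steering bit chooses between staying and moving to $s_{\rm in}$. The state space contains a hub for every sign vector. In instance $v$, all other hubs move directly to $s_{\rm in}$.

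**Reward and constraint.** Let $\varphi$ equal $1/2$ at win, $-1/2$ at lose, and zero elsewhere. Outside the hubs, each action has a second bit $a'$, which $\pi_\theta$ independently sets to one with probability $p_2(x_0)$. There we put
$$r=a',\qquad c=\varphi+4\delta(1-2a').$$
At hubs, $r=\frac12+\zeta$ and $c=0$.

**A constant Fisher matrix.** We append independent action components that affect neither transitions nor rewards. For a phase $\phi$, the law
$$k\mapsto\Big(\tfrac12+\tfrac1{\sqrt6}\cos\big(\phi-\tfrac{2\pi k}3\big)\Big)^2,\qquad k\in\{0,1,2\},$$
is bounded away from zero and has Fisher information exactly one.

A bit with probability $p(\ell)$, where $p\in\{\sigma,p_0,p_1,p_2\}$, contributes $I_p(\ell)\nabla\ell\nabla\ell^\top$ to the Fisher matrix. Here $I_p=p'^2/(p(1-p))$ is bounded and has bounded derivative. Fix an absolute constant $I_0\ge1+\max_p\sup I_p$.

For each such bit, append a component whose phase is a function of $\ell$ with derivative $\sqrt{I_0-I_p(\ell)}$. Together they contribute $I_0\nabla\ell\nabla\ell^\top$.

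The two bits use orthogonal forms with $\|\nabla\ell\|^2\le2$. Their total is therefore a constant matrix $Q\preceq\Lambda I_d$, where $\Lambda=2I_0$. Append $d$ more components, with phases the coordinates of $(\Lambda I_d-Q)^{1/2}\theta$. Every non-hub state now has Fisher matrix exactly $\Lambda I_d$.

**The policy at hubs.** With $\Omega(x)=\int_0^x(p_2-\frac12)\ge0$, set
$$\pi_\theta(\text{stay}\mid s_v^*)=\frac12\Big(e^{-\Omega(x_0)}\,\sigma(y-L)\prod_{j=1}^m\sigma(v_jx_j-L)\Big)^{\Lambda}. \tag{8}$$
Action components left unspecified at a state are uniform. Each hub uses its own label in (8), so the policy class does not depend on the instance.

### E.3 Verification of the Assumptions

**Lemma 4 (Structural constants).** Each instance is unichain and has $C_{\rm hit}=1$. For all $\theta$, we have $C_{\rm tar}^\theta\le C_{\rm tar}$ and $F(\theta)\succeq I_d$. Moreover, $G_1^2,G_2=O(d)$.

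*Proof.* Under every policy, $s_v^*$ is reachable from every state, so there is one recurrent class. Under $\pi_\theta$, only the other hubs are transient.

The score bounds follow from the explicit formulas. A visit to the hub lasts at most two steps in expectation, so its stationary mass is $O(\zeta)$. Hence $F(\theta)$ differs negligibly from $\Lambda I_d$, where $\Lambda\ge2$.

For the target time, apply Lemma 8(iii) with reference state $s_{\rm in}$. Consider a counter with endpoints $\pm N$. From an interior position, the walk steps in the direction of its drift with probability at least $1/2$. It then exits before returning with probability at least $1/(2N)$. Each position thus contributes at most $4N$, and the counter contributes at most $8N^2$ for each tick count.

Branch $i$ has at most $8m4^i$ counters, each with $N^2=L^2M4^{-i}$. The base branch has at most $2M$ counters, each with $N=L$. Including tick counts, all counters contribute $O(m^2L^3M)$.

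The $O(mML)$ single-step states contribute one each. The $2L+2$ good, bad, win and lose states contribute at most $H$ each, and the hub at most two. The total is $O(L^5M)$, which is at most $C_{\rm tar}$ for large $c_2$. ∎

Let $f(\theta)$ be the sum of the expected losses of the $q+2$ branches, run without the clock. Put $\chi_0=1$ and $\chi_i=\sigma(L(y-4\varrho_i)/\varrho_i)$ for $i\ge1$. Also put
$$\Gamma_i=\prod_{j\le2i}\sigma(Lz_j/\varrho_i),\qquad D_i=\frac1{2m}\sum_{j=1}^mp_0(z_j)\,\sigma\big(L(y-z_j-\varrho_i)/\varrho_i\big).$$
Since $p_1+c_0=p_0$ for $y\le5$, and $\chi_q\simeq1$ for $y\ge5$, we have everywhere
$$f\simeq p_0(y)+c_0\chi_q(1-\Gamma_q)+\sum_{i=0}^qb\varrho_i\chi_i\big(1-\Gamma_i+\Gamma_iD_i\big). \tag{9}$$
In particular, $f(\theta_0)-\frac12$ is negligible.

**Lemma 5 (Gains).** For all $\theta$,
$$J_r\simeq p_2(x_0),\qquad J_c\simeq-\eta f-8\delta\big(p_2(x_0)-\tfrac12\big).$$
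Assumption 2 holds, $J^*=\frac12+\zeta$, and $\nu^*$ is supported on staying at $s_v^*$.

*Proof.* A run of the tree uses at most $m+2$ counters. By the bound on visits in Lemma 4, its expected duration from any node is at most $8(m+2)L^2M+4\le H/e$. The probability that a tick occurs during the remaining run is thus at most $1/e$. The run is unfinished at the $L$-th tick with probability at most $e^{-L}$.

For any subevent of this event, the likelihood-ratio formula and Cauchy–Schwarz bound the gradient of its probability by $e^{-L/2}G_1\sqrt H$. Consequently,
$$\Pr(\text{win})\simeq\tfrac12-\epsilon_0f/(q+2).$$
A cycle has mean length $(L+1)H$, of which $H$ is spent in win or lose. The stationary mass of the hub is $\simeq0$. The renewal-reward theorem gives the two formulas.

Take $x_0=-1/4$ and $y=z_1=\dots=z_m\to\infty$. Then $f\to0$, so $J_c$ eventually exceeds $\delta$.

Outside the hubs, $r+c/(8\delta)=\frac12+\varphi/(8\delta)$. Under any policy, a cycle is won with probability at most $1/2$, so this quantity has long-run average at most $1/2$ there. At the hub it equals $\frac12+\zeta$. A feasible policy therefore has reward at most $\frac12+\zeta$, with equality exactly when it stays at the hub. ∎

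The next lemma is the central property of the construction.

**Lemma 6 (Exponential decay along the secret direction).** If $f(\theta)\le\frac12+\frac1T$, then
$$f+\sigma(L-y)\,\partial_yf+\sum_{j=1}^m\sigma(L-z_j)\,\partial_{z_j}f$$
is negligible at $\theta$.

*Proof.* All terms on the right of (9) are nonnegative, so $y\ge-1/4$. Let $k$ be the largest index in $\{1,\dots,q\}$ with $y\ge5\varrho_k$, or $k=0$ if there is none. If $k<q$, then $y<10\varrho_k$. In every case,
$$\tfrac12-p_0(y)\le\tfrac12\min\{[y]_+,1\}\le5\varrho_k .$$

We first show that
$$z_j>\min\{y-\varrho_k,\,10\}\qquad\text{for all }j. \tag{10}$$
If this fails for some $j$, then $D_k\ge e^{-10}/(8m)$. Also $\chi_k\ge1/2$, and $1-\Gamma_k+\Gamma_kD_k\ge D_k$. The $k$-th summand of (9) is then at least $6.25\varrho_k$. This contradicts the hypothesis, because $\varrho_k\ge T^{-1/4}$.

Now consider the levels in turn.

- For $i\le k$, we have $\chi_i\simeq1$ and $\Gamma_i\simeq1$. This is exact for $i=0$. For $i\ge1$, it follows from $y\ge5\varrho_i$ and $z_j\ge4\varrho_i$.
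- For $i>k$ with $y\le3\varrho_i$, we have $\chi_i\simeq0$. This covers all $i\ge k+2$.
- For $i=k+1$ with $y>3\varrho_i$, (10) gives $z_j>y-\varrho_i/2$. Hence $\Gamma_i\simeq1$ and $D_i\simeq0$.

These cases also give $\chi_q(1-\Gamma_q)\simeq0$. By (10), every $z_j$ exceeds $-1/2$. Therefore $f\simeq\tilde f$ at $\theta$, where
$$\tilde f=\tfrac12e^{-y}+\sum_{i\le k}\frac{b\varrho_i}{4m}\sum_{j=1}^me^{-z_j}\,\sigma\big(L(y-z_j-\varrho_i)/\varrho_i\big).$$

Adding $h$ to $y$ and to every $z_j$ multiplies $\tilde f$ by $e^{-h}$. Thus
$$\tilde f+\partial_y\tilde f+\sum_j\partial_{z_j}\tilde f=0.$$
Since $\sigma'(x)\le e^{-|x|}$, we have $|\partial_y\tilde f|\le T^{O(1)}e^{-y}$ and $|\partial_{z_j}\tilde f|\le T^{O(1)}e^{-z_j}$. As $1-\sigma(L-x)\le e^{x-L}$, inserting the factors $\sigma(L-y)$ and $\sigma(L-z_j)$ changes the identity negligibly. ∎

**Compatibility.** Throughout this paragraph, equalities and inequalities hold up to negligible terms. Lemma 5 gives
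$$8\delta\Delta=\eta f+J_c+16[-J_c]_+\ \ge\ \eta f+|J_c|.$$
At $\theta_0$ we have $J_c=0$ and $8\delta\Delta=\eta/2$. On $\Theta_0$ it follows that $f\le1/2$ and $8\delta|p_2(x_0)-\frac12|\le\eta/2$. Thus Lemma 6 applies, and $|x_0|<1/4$.

By (8), the vector $U=F^{-1}\nabla\log\pi_\theta(\text{stay}\mid s_v^*)$ has coordinates
$$U_{x_0}=-x_0,\qquad U_y=\sigma(L-y),\qquad U_{x_j}=v_j\,\sigma(L-z_j).$$
Lemmas 5 and 6 then yield
$$\langle\nabla J_r,U\rangle=-x_0=J^*-J_r,\qquad \langle\nabla J_c,U\rangle=\eta f+8\delta x_0=-J_c .$$
Staying is a self-loop, so the right-hand sides are its advantages for $r$ and $c$. The residual in Definition 1 is therefore negligible for every $\lambda\le2/\delta$. Hence $\epsilon_{\rm bias}\le T^{-2}$.

### E.4 The Information Bound

**Lemma 7.** For every learner, the average over $v$ of $-\mathbb E_v\sum_{t<T}\varphi(s_t)$ is at least $c_0\eta T/4$.

*Proof.* The hub is visited with probability at most $\zeta T$. We may therefore disable it, at negligible cost.

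Define a reference instance, with law $\mathbb P_0$, as follows. Every leaf reached in step 4 of branch $i$ has loss $b\varrho_i$, and every base leaf has loss $o+c_0$. Only transitions out of leaves distinguish this instance from instance $v$.

A given leaf of branch $i$ differs from the reference for at most a fraction $4^{-i}$ of the secrets. The difference in loss is at most $b\varrho_i$, and
$$4^{-i}(b\varrho_i)^2=b^2/M.$$
A base leaf differs for at most one secret, and by $c_0\le b$.

For means in $[\frac14,\frac12]$, the Bernoulli divergence is at most six times the squared difference. Each cycle visits at most one leaf, and the expected number of cycles begun is at most $1+T/((L+1)H)\le T/H$. The chain rule and Pinsker's inequality give
$$\frac1M\sum_v\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le\frac{6\epsilon_0^2b^2T}{MH}=\frac{6\vartheta^2}{256},\qquad \frac1M\sum_v\mathrm{TV}(\mathbb P_0,\mathbb P_v)\le\frac\vartheta8 .$$

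Let $a_t$ be the probability that $s_t$ is win or lose. It depends only on the clock. The expected number of completed cycles equals $\sum_ta_t/H$ and is at least $T/((L+1)H)-1$. Hence
$$\sum_ta_t\ge\frac T{2(L+1)}.$$

Let $E_t$ be the event that $s_t$ is win or lose and that its cycle used the base branch. Let $E_{t,v}\subset E_t$ be the event that this cycle read the string $v$. The events $E_{t,v}$ are disjoint, and $\mathbb P_0(E_t)=a_t/(q+2)$.

On $E_t\setminus E_{t,v}$, the cycle either used a leaf of loss at least $c_0$, or did not finish and was lost. All losses are nonnegative, so conditioning on the clock gives
$$-\mathbb E_v\varphi(s_t)\ge\epsilon_0c_0\,\mathbb P_v(E_t\setminus E_{t,v}).$$
Averaging over $v$ and summing over $t$ gives at least
$$\epsilon_0c_0\Big[\Big(1-\frac1M\Big)\frac{\vartheta T}2-\frac{\vartheta T}8\Big]\ \ge\ \frac{c_0\eta T}3 .$$
Restoring the hub proves the lemma. ∎

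### E.5 Proofs of the Main Statements

**Proof of Theorem 2.** The assumptions were checked in Section E.3. At every step, $8\delta(J^*-r)-c\ge-\varphi$. By Lemma 7, some instance has
$$8\delta\,\mathbb E[\mathrm{Reg}_T]+\mathbb E[\mathrm{Vio}_T]\ge\frac{c_0\eta T}4=\Omega\Big(\frac{M\sqrt T}{m^{5/2}L}\Big)=\Omega\Big(\frac{C_{\rm tar}\sqrt T}{L^{17/2}}\Big).$$
Here we used $M>C_{\rm tar}/(4c_2L^5)$ and $m\le L$. This exceeds the stated bound for large $T$.

For the second family, delete $x_0$, the bit $a'$, and the factor $e^{-\Omega(x_0)}$ in (8). Set $c\equiv1$, and set $r=\frac12+\varphi$ outside the hubs. Then $\Delta\simeq\eta f$, and staying at the hub is again optimal. The proofs of Lemmas 4, 6 and 7 are unchanged. Lemma 6 gives compatibility, and $J^*-r\ge-\varphi$ gives the regret bound. ∎

**Proof of Corollary 3.** The upper bound is Theorem 1, and Theorem 2 supplies the first term of the lower bound.

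For the second term, take one recurrent state with actions $a'\in\{0,1\}$, and set $r=a'$ and $c=4\delta(1-2a')$. Let $\pi_\theta(1)=\sigma(\theta)$ and $\theta_0=0$. Then $J^*=1/2$, $\Theta_0=\{0\}$, $\kappa=4$ and $\epsilon_{\rm bias}=0$.

Start in a transient state with $r=0$, $c=-1$ and exit probability $1/C_{\rm hit}$. The quantity $8\delta(J^*-r)-c$ is zero in the recurrent state and at least one in the transient state. Its expected sum is at least $(1-e^{-1})C_{\rm hit}$. ∎

## Appendix F. Auxiliary Lemmas

The following facts are classical. Part (i) appears in Hunter (2006).

**Lemma 8.** For every $\theta$:

- **(i)** $|\mathcal S_R|\le2C^\theta_{\rm tar}+1$.
- **(ii)** For $h:\mathcal S_R\to\mathbb R$, the mean-zero solution of $(I-P_\theta)V=h-d^\theta(h)$ satisfies $\|V\|_\infty\le2C^\theta_{\rm tar}\|h\|_\infty$.
- **(iii)** For any $o\in\mathcal S_R$, we have $C_{\rm tar}^\theta\le\sum_{x\in\mathcal S_R\setminus\{o\}}\mathbb E_x[\text{number of visits to }x\text{ before }T_o]$.

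*Proof.* (i) Let $\tau$ be the return time to $x$, which has mean $1/d^\theta(x)$. The stationary waiting time for $x$ is
$$\mathbb E_{d^\theta}T_x=\frac{\mathbb E[\tau(\tau-1)]}{2\,\mathbb E\tau}\ge\frac{1/d^\theta(x)-1}2.$$
Multiply by $d^\theta(x)$ and sum over $x$.

For (ii) and (iii) we use two identities for finite irreducible chains (Aldous and Fill, 2002, Section 2.2). The first is
$$V(s)=\sum_xd^\theta(x)\big(\mathbb E_{d^\theta}T_x-\mathbb E_sT_x\big)h(x),$$
which gives (ii). The second states that the expected number of visits in (iii) equals $d^\theta(x)(\mathbb E_xT_o+\mathbb E_oT_x)$. Dropping $\mathbb E_xT_o$ and summing gives (iii). ∎

## Appendix G. Limitations and Future Work

First, the hard instances are compatible on the initial sublevel set, which the learner does not know. Compatibility on a substantially larger region is a stronger hypothesis, and we do not determine the optimal exponent under it.

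Second, the lower bound concerns guarantees that do not depend on the conditioning of a critic. The bound of Satheesh and Aggarwal (2026) suppresses such a constant. Our theorem does not rule out better rates when an accurate, well-conditioned critic is available.

Third, Algorithm 1 needs bounds on the problem constants and searches a net of size exponential in $d$. It establishes the statistical rate but is not computationally efficient. Its additive $C_{\rm tar}^3$ term also leaves a gap for $C_{\rm tar}^2\ll T\ll C_{\rm tar}^4$.
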